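# A sharp control-strength threshold for many-body Hamiltonian learning from infinite-temperature inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutkiewicz, O'Brien and Schuster showed that a bounded-degree Hamiltonian with coefficients in $[-1,1]$ can be learned at the Heisenberg limit if each coefficient can be shifted by a control of strength up to $1$. We prove that this constant is optimal for protocols whose inputs are maximally mixed on average, such as random product states, and whose cost does not grow with the number of qubits $N$. For every $\lambda<1$ we construct a two-local Hamiltonian on a tree whose degree depends only on $\lambda$. With these inputs and controls of strength $\lambda$, learning it to root-mean-square error $\epsilon$ takes total time $T=\Omega(\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log N}\})$. The controls may be adaptive, may act on every term, and may vary arbitrarily fast. At $\lambda=1$, time $\mathcal O(\epsilon^{-1})$ suffices for all $N$. A second family, of larger constant locality, obeys the same lower bound under single-qubit driving of any prescribed strength. The proofs use no thermalization hypothesis.

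---

Learning the coefficients of a local Hamiltonian to precision $\epsilon$ from short, uncontrolled evolutions takes total time of order $\epsilon^{-2}$, the standard quantum limit [2]. Control during the evolution can reduce this to order $\epsilon^{-1}$, the Heisenberg limit [1, 3, 4]. The algorithm of Dutkiewicz, O'Brien and Schuster [1] does so by subtracting the current estimate of the Hamiltonian and evolving under the small remainder. Its controls must therefore be as strong as the Hamiltonian.

One might hope that weaker controls would cost only a constant factor. The known lower bounds leave room for this. The unconditional bound of Ref. [1] rests on a spectral invariance that a small field can destroy. Its more robust bound assumes the eigenstate thermalization hypothesis (ETH) and concerns static Hamiltonians. A later bound that includes fields of strength $\nu$ has the form $T=\Omega(1/(\nu\epsilon+\epsilon^2))$ [5], which allows Heisenberg scaling at every $\nu>0$.

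In this work we show that, in large systems probed with infinite-temperature inputs, any reduction of the control strength can cost the entire quadratic advantage. Our examples are interacting Hamiltonians on trees in which operators spread under *every* admissible control waveform. An experimentalist who can cancel 99% of each coupling, and modulate each one at will, still cannot stop the spreading. The same method gives a negative answer, in this setting, to the question in Ref. [1] of whether bounded single-qubit controls always suffice.

## 1 Background and problem definition

As in Ref. [1], the unknown Hamiltonian is $H(\mathbf u)=\sum_a u_aP_a$ with $|u_a|\le1$. The $P_a$ are distinct, known, non-identity Pauli operators on $N$ qubits. A family of Hamiltonians is *low-intersection* if each term acts on at most $k$ qubits and overlaps at most $\mathfrak d$ others, with $k$ and $\mathfrak d$ independent of $N$.

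Under *continuous control of strength $\lambda$*, the system evolves by

$$H(t)=\sum_a\big(u_a+c_a(t)\big)P_a,\qquad |c_a(t)|\le\lambda. \tag{1}$$

The model of Ref. [1] is the case of static $\mathbf c$ and $\lambda=1$.

An experiment consists of state preparation, at most $L$ segments of evolution separated by discrete operations, and a measurement. Ancillas are allowed, and each experiment may depend on earlier outcomes. The cost is the total evolution time $T$. The goal is root-mean-square (RMS) error at most $\epsilon$ in every coefficient.

Our lower bounds depend on the *entropy deficit*

$$\Delta(\rho)=N\ln2+\operatorname{Tr}\rho\ln\rho$$

of the reduced state $\rho$ of the system. We call inputs with $\Delta=0$ *infinite-temperature inputs*. One example is a system maximally entangled with ancillas. Another is a uniformly random product state whose label is available to the measurement and the data analysis, but is not used to choose the control. Preparing $m$ of the qubits in an arbitrary state instead gives $\Delta\le m\ln2$.

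## 2 Results

We state the results here in brief. Formal versions and proofs are in the Appendix.

The cost of the algorithm in Ref. [1] contains a factor $\log N$. To locate the threshold we first remove this factor (Appendix B).

**Theorem 1 (informal).** *With static controls of strength $\lambda=1$, random product inputs and product measurements, any low-intersection Hamiltonian can be learned to RMS error $\epsilon$ in time $T=\mathcal O(\epsilon^{-1})$, independently of $N$.*

Our main result is that Theorem 1 fails for every smaller $\lambda$ (Appendix C).

**Theorem 2 (informal).** *For every $\lambda<1$ there is a family of bounded-degree rooted trees with the following property. Let*

$$H(\mathbf u)=\sum_j u_j\,Z_{\pi(j)}X_j,$$

*where $\pi(j)$ is the parent of qubit $j$. Consider any adaptive protocol with time-dependent controls of strength $\lambda$, at most $L$ segments per experiment, and entropy deficit at most $\Delta$. To reach RMS error $\epsilon\le(1-\lambda)/8$, it needs*

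$$T=\Omega\!\left(\min\left\{\frac1{(1+\Delta)L\,\epsilon^{2}},\ \frac1\epsilon\sqrt{\frac{\log N}{1+\Delta}}\right\}\right). \tag{2}$$

For bounded $L$ and $\Delta$, this is the standard quantum limit whenever $\log N\ge\epsilon^{-2}$. The bound holds even if only one coefficient is unknown. For $L=1$, adaptively chosen computational basis inputs also obey it with $\Delta$ replaced by $0$.

**Theorem 3 (informal).** *For every $\lambda<1$ and $\Lambda<\infty$ there is a low-intersection family for which Eq. (2) holds against static controls of strength $\lambda$ together with arbitrary time-dependent single-qubit fields of strength $\Lambda$ on all qubits.*

Both proofs study the size of an operator, which counts the qubits on which it acts. For Theorem 2 we show that there is a time $t_0$ such that, under every admissible waveform, the mean size satisfies

$$S(t+t_0)+S(t-t_0)\ge3S(t).$$

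An operator may shrink for a while, but it cannot remain small. We convert this inequality into a local *escape observable* on operator space, which increases along every trajectory. Conjugating by its exponential makes the dynamics dissipative. It follows that a time-integrated Hamiltonian term has Gaussian tails of width $\sqrt t$. The Fisher information therefore grows only linearly until the light cone reaches the leaves, at time $\Theta(\log N)$.

## 3 Comparison to previous work

**Lower bounds without control.** Ref. [1] proves standard-quantum-limit bounds from spectral invariance and from the ETH. It also notes that, under the ETH, nearly extensively many static control settings are needed. Further control-free bounds appear in Refs. [7, 8]. Our bounds tolerate extensive control and have a prefactor independent of $N$. The unconditional bounds in those works allow arbitrary inputs, whereas ours weaken with $\Delta$.

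**Bounded control.** Brahmachari, Zhu, Marvian and Tong [5] prove the single-qubit bound quoted above. They also reach the Heisenberg limit on $\mathcal O(1)$ qubits with fields independent of $\epsilon$. Shin, Lee, Marvian and Tong [6] come within polylogarithmic factors of it on lattices, using fields of strength $\mathrm{polylog}(1/\epsilon)$. We know of no earlier unconditional $\Omega(\epsilon^{-2})$ bound for learning a coefficient under constant-strength control of every term.

**Algorithms.** Theorem 1 is a modest refinement of Ref. [1]. A size-independent cost per coefficient was obtained with discrete control in Ref. [3].

**Techniques.** Operator size and its accelerating growth are familiar from the Sachdev–Ye–Kitaev model [9, 10]. Positive commutators are due to Mourre [11], and analytic dilation to Aguilar and Combes [12]. Our use of them follows the escape-function approach to Anosov flows [13]. Equation (12) below is a form of infinite-temperature spin dynamical mean-field theory [14]. Lemma 5 is a standard commutator estimate, as in Ref. [15].

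## 4 Discussion

For infinite-temperature inputs, $\lambda=1$ is the smallest control strength that gives size-independent Heisenberg scaling for all low-intersection Hamiltonians. This supports, but does not prove, the conjecture of Ref. [1] that efficient Heisenberg-limited learning must break or delay ergodicity.

Our bound on the Fisher information must depend on both $N$ and the input. Under a static control, energy conservation gives Fisher information $\Omega(t^2/N)$ for a maximally entangled input. Likewise, a purified mixture of two Gibbs states has Fisher information of order $t^2$ whenever the unknown term has different expectation values in them (compare the final appendix of Ref. [1]). We do not know whether $\log N$ can be replaced by a power of $N$, or whether Eq. (2) extends to all pure product inputs with $\Delta$ replaced by a constant.

The degree of our trees grows as $\lambda\to1$, and the proofs use their branching in an essential way. We make no claim about Euclidean lattices, or about a single family that works for all $\lambda<1$.

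## A Preliminaries

We write $\operatorname{tr}$ for the normalized trace, $\langle O,O'\rangle=\operatorname{tr}(O^\dagger O')$, and $\|O\|_2^2=\langle O,O\rangle$. The operator norm is $\|\cdot\|$. The letters $C$ and $\gamma$ denote large and small positive constants that may change between lines. They never depend on $N$, $\epsilon$ or the control waveform.

### A.1 Learning protocols

**Definition 4.** An *experiment* prepares a state of the system and ancillas, applies at most $L$ segments of controlled evolution to the system, and ends with a joint measurement. Arbitrary joint operations independent of $\mathbf u$ may be applied between segments. The durations and the piecewise continuous control waveforms are fixed when the experiment begins.

The experiment has *deficit at most $\Delta$* if, for every $\mathbf u$, the reduced state of the system satisfies $\Delta(\rho)\le\Delta$ at the start of each segment.

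A *protocol* runs a bounded number of experiments, each chosen from the earlier outcomes, and outputs a possibly biased estimate. Its total evolution time is at most $T$ on every run. Coin tosses count as experiments of zero duration.

### A.2 Operator space

Pauli strings are an orthonormal basis of operator space, which is a tensor product of four-dimensional spaces, one per qubit. Let $\mathcal W_j$ project onto the strings that are nontrivial on qubit $j$. Then $\mathcal W=\sum_j\mathcal W_j$ multiplies a string $R$ by its weight $|R|$.

A superoperator $\mathcal Y$ acting on a set $F$ of qubits is *centered* if $\mathcal Y$ and $\mathcal Y^\dagger$ annihilate every string that is trivial on $F$. In that case

$$|\langle O,\mathcal YO\rangle|\le\|\mathcal Y\|\sum_{j\in F}\langle O,\mathcal W_jO\rangle. \tag{3}$$

The map $[h,\cdot]$ is centered on the support of $h$. Commutators of centered maps are centered on the union of their supports.

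For a sum of terms $\mathcal Y=\sum_\alpha\mathcal Y_\alpha$, let $\|\mathcal Y\|_*$ be the supremum over $j$ of the total norm of the terms acting on $j$.

**Lemma 5.** *Let $\mathcal E$ and $\mathcal Y$ be finite sums of centered terms, each on at most $p$ qubits. Let $\mathcal B$ be any superoperator on at most $p$ qubits. There are $\theta_0,C>0$, depending only on $p$ and an upper bound on $\|\mathcal E\|_*$, such that for $0\le\theta\le\theta_0$,*

$$|\langle O,(e^{-\theta\mathcal E}\mathcal Ye^{\theta\mathcal E}-\mathcal Y)O\rangle|\le C\theta\|\mathcal Y\|_*\langle O,\mathcal WO\rangle,\qquad \|e^{-\theta\mathcal E}\mathcal Be^{\theta\mathcal E}\|\le C\|\mathcal B\|.$$

*Proof*—Suppose the terms of $\mathcal Y'$ act on at most $np$ qubits. Only overlapping pairs contribute to $[\mathcal E,\mathcal Y']$. Its terms therefore act on at most $(n+1)p$ qubits, and

$$\|[\mathcal E,\mathcal Y']\|_*\le2(n+1)p\,\|\mathcal E\|_*\|\mathcal Y'\|_*.$$

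Hence the $n$-fold commutator of $\mathcal E$ with $\mathcal Y$ has $*$-norm at most $(n+1)!\,(2p\|\mathcal E\|_*)^n\|\mathcal Y\|_*$. Summing the exponential series and using Eq. (3) gives the first claim. The same recursion holds with $\|\mathcal Y'\|_*$ replaced by the total norm of all terms, which gives the second. ∎

### A.3 Two known inequalities

The distance between two sets of sites is the least number of terms in a chain of overlapping terms that joins them.

**Theorem 6 (Lieb–Robinson bound [16]).** *Let a time-dependent Hamiltonian on finite-dimensional sites have terms of norm at most $J$, each overlapping at most $g$ terms including itself. Let $B$ be supported within one term, and let $B'$ be at distance at least $m\ge1$ from $B$. Then*

$$\|[B(t),B']\|\le2\|B\|\|B'\|\sum_{n\ge m}\frac{(2Jg|t|)^n}{n!}.$$

This decays faster than any exponential in $m$. It lets us define the dynamics on an infinite tree as the limit of finite depths, and makes all sums over qubits below convergent.

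**Theorem 7 (Multivariate Golden–Thompson inequality [17]).** *For Hermitian matrices $H_1,\dots,H_n$,*

$$\ln\Big\|\exp\sum_lH_l\Big\|_2\le\int_{\mathbb R}\beta(y)\,\ln\Big\|\prod_le^{(1+iy)H_l}\Big\|_2\,dy,\qquad\beta(y)=\frac{\pi}{2(1+\cosh\pi y)}.$$

Here $\beta$ is a probability density with second moment $1/3$.

## B A Heisenberg-limited algorithm at unit control strength

We use the halving scheme of Ref. [1] with a local estimator, so that no union bound over all coefficients is needed.

Put $b=(\mathfrak d+1)^2$. For each $a$, choose a single-qubit Pauli operator $Q_a$ that anticommutes with $P_a$, and let $R_a=iP_aQ_a$.

**Algorithm 8.** Set $n=\lceil\log_2(5/\epsilon)\rceil$ and $\tilde{\mathbf u}=\mathbf 0$. For $d=0,\dots,n-1$:

1. Run $C(n-d)$ experiments with $\mathbf c=-\tilde{\mathbf u}$ and duration $t_d=2^d/(4b)$. Each starts from a uniformly random product $\psi$ of Pauli eigenstates and measures every qubit in a uniformly random Pauli basis.
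2. For each $a$, average $\zeta_a=3^{|R_a|+1}\langle\psi|R_a|\psi\rangle\,o_a$ over these experiments. Here $o_a$ is the outcome of $Q_a$ if it was measured, and $0$ otherwise.
3. Divide the average by $2t_d$, clip it to $[-2^{-d},2^{-d}]$, and add it to $\tilde u_a$. Clip $\tilde u_a$ to $[-1,1]$.

**Theorem 9.** *For a suitable $C=C(k,\mathfrak d)$ and $\epsilon\le1$, Algorithm 8 has RMS error at most $\epsilon$ in each coefficient and total time $\mathcal O_{k,\mathfrak d}(\epsilon^{-1})$. It uses $\lambda=1$, $L=1$ and $\Delta=0$.*

*Proof*—Let $\mathbf x=\mathbf u-\tilde{\mathbf u}$ at the start of round $d$. The mean of $\zeta_a$ is $f(t_d)$, where

$$f(t)=\operatorname{tr}\big(R_ae^{iH(\mathbf x)t}Q_ae^{-iH(\mathbf x)t}\big),\qquad f(0)=0,\quad f'(0)=2x_a.$$

Let $B(a)$ be the set of at most $b$ terms reachable from $a$ by at most two overlaps. Then

$$|f''|\le\|[H(\mathbf x),[H(\mathbf x),Q_a]]\|\le4b\max_{a'\in B(a)}x_{a'}^2.$$

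Call $a$ *good at stage $d$* if $|x_a|\le2^{-d}$ after $d$ rounds. If all of $B(a)$ is good, then $|f(t_d)/(2t_d)-x_a|\le2^{-d}/4$. Since $|\zeta_a|\le3^{k+1}$, Hoeffding's inequality puts the sample mean within $1/(8b)$ of $f(t_d)$, except with probability $\delta_d=(8b)^{-(n-d)}$. When both events occur, $a$ is good at stage $d+1$; clipping does not increase the error.

Let $p_d$ be the largest probability that a given coefficient is not good at stage $d$. We have $p_0=0$ and $p_{d+1}\le\delta_d+bp_d$. By induction, $p_{d+1}\le2\delta_d$.

If $d$ is the last stage at which $a$ is good, the clipping limits its final error to $3\cdot2^{-d}$. The mean square error is therefore at most

$$4^{-n}+\sum_{d<n}9\cdot4^{-d}\cdot2\cdot8^{-(n-d)}\le19\cdot4^{-n}\le\epsilon^2.$$

The total time is $\mathcal O\big(\sum_d(n-d)2^d\big)=\mathcal O(2^n)$. ∎

## C Absence of the Heisenberg limit below unit control strength

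We define the examples in Appendix C.1 and deduce the lower bound from three lemmas in Appendix C.2. The remaining subsections prove those lemmas.

### C.1 The two families

Start from a root qubit at depth $0$. Each qubit is the parent of some terms. A term $e$ acts on its parent $\pi(e)$ and on its own block $b(e)$ of $q$ new qubits, one level deeper:

$$P_e=(\sigma_e)_{\pi(e)}\prod_{j\in b(e)}X_j.$$

The finite system consists of the qubits and terms within depth $r\ge1$, so that $r=\Theta(\log N)$.

**Definition 10.**

- In *Family I*, $q=1$ and $\sigma_e=Z$. A qubit has $D$ children at even depth and $K^2D$ children at odd depth. The admissible controls are those of Eq. (1).
- In *Family II*, each qubit is the parent of $D$ terms with $\sigma_e=X$ and $D$ terms with $\sigma_e=Z$. The controls $|c_e|\le\lambda$ are static within each segment. In addition, any single-qubit fields $\sum_jh_j(t)$ with $\|h_j(t)\|\le\Lambda$ are admissible.

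Put $\omega=(1-\lambda)/2$ and fix a term $V=P_{e_0}$ at the root. We take $u_{e_0}\in[1-\omega,1]$ and $u_e=1$ for all other terms. The total coefficients then satisfy

$$w_e(t)=u_e+c_e(t)\in[\omega,2].$$

When convenient, we extend the Hamiltonian of a segment admissibly to all times and to the infinite tree.

Let $\mathcal L(t)=-i[H(t),\cdot]$, which is anti-Hermitian. In Family I, let $\mathfrak A$ be the span of all finite products of the $P_e$. In Family II, let $\mathfrak A$ consist of all finitely supported operators.

**Definition 11.** An *escape observable with constant $\kappa$* is a sum $\mathcal E(t)$ of Hermitian centered terms on the infinite tree, with the following properties.

1. Each term preserves $\mathfrak A$, has support of diameter at most $\kappa$, and is continuous and piecewise $C^1$ in $t$.
2. $\|\mathcal E\|_*\le\kappa$ and $\|\dot{\mathcal E}\|_*\le\kappa$.
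3. The superoperator $\mathcal C=\dot{\mathcal E}+[\mathcal E,\mathcal L]$ satisfies $\langle O,\mathcal CO\rangle\ge\langle O,\mathcal WO\rangle$ for all $O\in\mathfrak A$ and almost all $t$.

### C.2 Formal statement and proof of Theorems 2 and 3

**Theorem 12.** *For every $\lambda<1$ there are $K,D$ for Family I, and for every $\lambda<1$ and $\Lambda<\infty$ there are $q,D$ for Family II, such that the following holds. Let $\epsilon\le\omega/4$. Suppose a protocol with admissible controls, at most $L$ segments per experiment and deficit at most $\Delta$ estimates $u_{e_0}$ with RMS error at most $\epsilon$, both when $u_{e_0}=1$ and when $u_{e_0}=1-4\epsilon$. Then its total time obeys Eq. (2), with a constant depending only on $\lambda$ and $\Lambda$.*

*Proof*—By Lemmas 15 and 16, every admissible Hamiltonian has an escape observable, with a uniform constant. Lemma 13 then supplies a time $t_*=\Theta(\log N)$ such that

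$$\operatorname{Tr}\rho A^2\le C\,(1+\Delta(\rho))\,t,\qquad A=\int_0^tU(s)^\dagger VU(s)\,ds, \tag{4}$$

for every state $\rho$ and every admissible evolution $U$ of duration $t\le t_*$.

Consider an experiment of duration $t\le T$. Purify its input and its discrete operations, and let $\Psi$ be the state before measurement. Cut the segments into at most $L+t/t_*$ pieces of duration at most $t_*$. Evolution of the system preserves its entropy, so every piece starts with deficit at most $\Delta$.

The derivative of the propagator of a piece with respect to $u_{e_0}$ is $-iUA$. The product rule, Eq. (4) and the Cauchy–Schwarz inequality give

$$\|\partial\Psi/\partial u_{e_0}\|^2\le C(1+\Delta)(L+T/t_*)\,t. \tag{5}$$

Let $\Psi,\Psi'$ be the states for the two values of $u_{e_0}$, and let $p,p'$ be the outcome distributions. Integrating between the two values,

$$\sum_o\sqrt{p(o)p'(o)}\ge|\langle\Psi|\Psi'\rangle|\ge1-\tfrac12\|\Psi-\Psi'\|^2\ge1-\alpha t,$$

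where $\alpha=8C\epsilon^2(1+\Delta)(L+T/t_*)$.

Assume $\alpha T\le1$, since otherwise we are done. The same overlap for the distributions of entire transcripts is then at least $1-\alpha T$. This follows by induction on the number of experiments, because $(1-\alpha t)(1-\alpha(T-t))\ge1-\alpha T$.

By Chebyshev's inequality, comparing the estimate with $1-2\epsilon$ identifies the true value with probability at least $3/4$. The transcripts thus have total variation distance at least $1/2$, and hence overlap at most $\sqrt3/2$. We conclude that $\alpha T\ge1/8$, which is Eq. (2). ∎

In Family I, every nontrivial product of the $P_e$ is off-diagonal in the computational basis. Basis states therefore agree with $\operatorname{tr}$ on $\mathfrak A$. For $L=1$, all operators entering Eq. (5) lie in $\mathfrak A$, so these inputs count as $\Delta=0$.

### C.3 Bounding the time-integrated perturbation

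**Lemma 13.** *Suppose every admissible Hamiltonian has an escape observable with constant $\kappa$. Then Eq. (4) holds on the tree of depth $r$ for all $t\le t_*$, where $t_*=\Theta(r)$.*

*Proof*—If $r$ is below any fixed constant, take $t_*=1$ and use $\|A\|\le t$. We may therefore assume that $r$ is large.

For complex $z$ with $|\operatorname{Re}z|\le1/2$, define

$$\dot M=z\,U^\dagger VU\,M,\qquad M(0)=I,\qquad F(z)=\operatorname{tr}\big(M(t)^\dagger M(t)\big).$$

The operator $O=UMM^\dagger U^\dagger$ obeys

$$\dot O=(\mathcal L_r+\mathcal B)O,\qquad\mathcal BO=zVO+\bar zOV,$$

where $\mathcal L_r$ is the generator on the finite tree. We have $O(0)=I$ and $F=\langle I,O(t)\rangle$. We first bound $F$ in the presence of auxiliary damping near the leaves.

*Step 1: dissipation in a conjugated frame.* Let $\mathcal E_r$ contain the terms of $\mathcal E$ supported in the finite tree, and put $\mathcal C_r=\dot{\mathcal E}_r+[\mathcal E_r,\mathcal L_r]$. Every term of $\mathcal C-\mathcal C_r$ is centered and reaches beyond depth $r$. By Eq. (3), there is a constant $\Gamma$ such that

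$$\mathcal C_r+\Gamma\mathcal W_\partial\ge\mathcal W \tag{6}$$

on the elements of $\mathfrak A$ supported in the finite tree. Here $\mathcal W_\partial$ is the sum of $\mathcal W_j$ over depths at least $r-\kappa-1$.

Let $\tilde O$ evolve from $I$ under $\mathcal L_r+\mathcal B-\theta\Gamma\mathcal W_\partial$, and put $\varphi=e^{-\theta\mathcal E_r}\tilde O$. All the maps involved preserve $\mathfrak A$, so $\varphi\in\mathfrak A$. Write $\mathcal Y^{(s)}=e^{-s\mathcal E_r}\mathcal Ye^{s\mathcal E_r}$. Differentiating gives

$$\dot\varphi=\Big(\mathcal L_r-\int_0^\theta\mathcal C_r^{(s)}\,ds-\theta\Gamma\,\mathcal W_\partial^{(\theta)}+\mathcal B^{(\theta)}\Big)\varphi.$$

By Eq. (6) and Lemma 5, the first three terms contribute at most $(-\theta+C\theta^2)\langle\varphi,\mathcal W\varphi\rangle$ to $\operatorname{Re}\langle\varphi,\dot\varphi\rangle$. Fix $\theta$ so small that this is at most $-\frac\theta2\|\varphi_\perp\|_2^2$, where $\varphi_\perp$ is the traceless part of $\varphi$.

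Since $\mathcal E_rI=0$ and $\operatorname{tr}V=0$, we have $\langle I,\mathcal B^{(\theta)}I\rangle=0$. Lemma 5 also gives $\|\mathcal B^{(\theta)}\|\le C|z|$. Hence

$$\operatorname{Re}\langle\varphi,\dot\varphi\rangle\le-\tfrac\theta2\|\varphi_\perp\|_2^2+C|z|\,\|\varphi_\perp\|_2\|\varphi\|_2\le C|z|^2\|\varphi\|_2^2.$$

Using $\varphi(0)=I$ and $\langle I,\tilde O\rangle=\langle I,\varphi\rangle$, we obtain

$$|\langle I,\tilde O(t)\rangle|\le e^{C|z|^2t}. \tag{7}$$

*Step 2: removing the damping.* Duhamel's formula gives

$$F-\langle I,\tilde O(t)\rangle=\theta\Gamma\int_0^t\langle\mathcal W_\partial(M_s^\dagger M_s),\tilde O(s)\rangle\,ds,$$

where $M_s$ is defined like $M(t)$, but for the evolution from $s$ to $t$.

We have $\|\tilde O(s)\|_2\le e^s$ and $\|M_s\|\le e^{(t-s)/2}$. For any operator $B$, the norm $\|\mathcal W_jB\|_2$ is at most the largest $\|[B,\sigma_j]\|$ over Pauli operators on $j$. A second use of Duhamel's formula bounds $\|[M_s,\sigma_j]\|$ by $|z|\,t\,e^{(t-s)/2}$ times the largest commutator of $\sigma_j$ with a time-evolved $V$. Theorem 6 now yields

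$$|F-\langle I,\tilde O(t)\rangle|\le C|z|\,t^2e^tN\sum_{n\ge r-\kappa-2}\frac{(Ct)^n}{n!}.$$

Since $N\le C^r$, this is at most $|z|$ for $t\le t_*=\gamma r$, with $\gamma$ small enough. Together with Eq. (7),

$$\ln F(z)\le C|z|^2t+|z|. \tag{8}$$

*Step 3: removing the time ordering.* Let $\mu\in[-1,1]$. Apply Theorem 7 to the integrals of $\frac\mu2U^\dagger VU$ over short consecutive time slices. The logarithms on its right-hand side are bounded by $t/2$ in absolute value, so we may let the slice width tend to zero. With Eq. (8), this gives

$$\ln\operatorname{tr}e^{\mu A}\le\int\beta(y)\ln F\big(\tfrac\mu2(1+iy)\big)\,dy\le C_0\mu^2t+1$$

for a constant $C_0\ge1$.

For $0\le x\le t$, take $\mu=\pm x/(2C_0t)$. It follows that the fraction of eigenvalues of $A$ with modulus at least $x$ is at most $2e\cdot e^{-x^2/(4C_0t)}$. For $x>t$ this fraction is zero. Integrating the tail gives

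$$\operatorname{tr}e^{A^2/(8C_0t)}\le1+2e<e^2.$$

The Gibbs variational principle states that $\operatorname{Tr}\rho B\le\ln\operatorname{tr}e^B+\Delta(\rho)$ for Hermitian $B$. Thus $\operatorname{Tr}\rho A^2\le8C_0t\,(2+\Delta(\rho))$. ∎

### C.4 Operator growth in Family I

We work on the infinite tree and label each term by its child qubit, so that $P_j=Z_{\pi(j)}X_j$. Let $\mathcal S_j$ project onto strings with $X$ or $Y$ at $j$, and put $\mathcal S=\sum_j\mathcal S_j$. A product of $n$ distinct terms has $X$ or $Y$ on exactly $n$ qubits and weight at most $2n$. Hence

$$\mathcal S\le\mathcal W\le2\mathcal S\quad\text{on }\mathfrak A.$$

**Lemma 14.** *For each $\omega>0$ there are $K,D,t_0$ with the following property. Take any waveforms $w_j(t)\in[\omega,2]$ and any $O\in\mathfrak A$. Let $O_t=U(t)OU(t)^\dagger$ and $S(t)=\langle O_t,\mathcal SO_t\rangle$. Then*

$$S(t_0)+S(-t_0)\ge3S(0).$$

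*Proof*—We may assume $S(0)=1$. Use the rescaled time $s=\sqrt D\,t$, in which the Hamiltonian is $D^{-1/2}\sum_jw_j(s)P_j$.

We will choose $K$ first, then a window $\tau_0\ge1$, and finally $D$. In this proof, $C$ and $\gamma$ depend only on $\omega$, while $C_K$ and $\gamma_K$ may also depend on $K$. The symbol $o(1)$ denotes an error that vanishes as $D\to\infty$ at fixed $K,\tau_0$. It is uniform in $O$, the waveforms, the qubits, and all times $|s|\le\tau_0+1$.

*Step 1: an equation for commutators.* Write $B(s)=U(s)^\dagger BU(s)$ and $\xi_j(s)=\frac12[Z_j(s),O]$. Then $S=\sum_j\|\xi_j\|_2^2$, and $\xi$ vanishes at the root. Split $S=S_{\rm e}+S_{\rm o}$ into the contributions of even and odd depths.

For a child $j$ of $v$, the Heisenberg equation gives

$$\dot\xi_j=\frac{2w_j}{\sqrt D}\,Y_j(s)\,\xi_v+\frac{w_j}{\sqrt D}\,[Y_j(s),O]\,Z_v(s). \tag{9}$$

The squared norms of the last terms sum to at most $16\langle O_s,\mathcal WO_s\rangle/D\le32S/D$. Those of the first terms sum to at most $16S_{\rm e}$ over odd $j$, and to at most $16K^2S_{\rm o}$ over even $j$. Consequently,

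$$S(s)\le e^{20K|s-s'|}S(s'). \tag{10}$$

In particular, the last terms in Eq. (9) are $o(1)$ in total. For $\eta=s-s'\ge0$ we obtain

$$\begin{aligned}\sum_{j\text{ odd}}\|\xi_j(s)-\xi_j(s')\|_2^2&\le16\,\eta\int_{s'}^sS_{\rm e}+o(1),\\ \sum_{j\text{ even}}\|\xi_j(s)-\xi_j(s')\|_2^2&\le16K^2\eta\int_{s'}^sS_{\rm o}+o(1).\end{aligned} \tag{11}$$

*Step 2: correlations within a subtree.* Let $H_j$ consist of the terms $P_l$ with $l$ a strict descendant of $j$. Let $\hat Y_j(s,s')$ be $Y_j$ evolved under $H_j$ from $s'$ to $s$. Define

$$g_j(s,s')=\operatorname{tr}\big(\hat Y_j(s,s')Y_j\big),\qquad G_v(s,s')=\frac1D\sum_{j:\pi(j)=v}w_j(s)w_j(s')\,g_j(s,s').$$

Both kernels are real and symmetric, and $|g_j|\le1$. Since $H_j$ commutes with $Z_j$, replacing $Y_j$ by $X_j$ gives the same $g_j$.

Conditioned on $Z_j=\pm1$, the subtrees of the children $l$ of $j$ evolve independently, with propagators $U_l^\pm$. Therefore

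$$g_j=\operatorname{Re}\prod_l\operatorname{tr}\big((U_l^-)^\dagger U_l^+\big).$$

In the interaction picture of $H_l$, put $B_l=D^{-1/2}\int_{s'}^sw_l\hat X_l$. The Dyson series gives

$$(U_l^-)^\dagger U_l^+=I-2iB_l-2B_l^2+\mathcal O(D^{-3/2}).$$

We have $\operatorname{tr}B_l=0$, and the product has at most $K^2D$ factors. Hence

$$g_j(s,s')=\exp\Big(-2\iint_{[s',s]^2}G_j\Big)+o(1). \tag{12}$$

Put $\eta=|s-s'|$. We have $|G_j|\le4$ for even $j$ and $|G_j|\le4K^2$ for odd $j$. Up to $o(1)$, Eq. (12) therefore gives $g_j\ge e^{-8\eta^2}$ for even $j$ and $g_j\ge e^{-8K^2\eta^2}$ for odd $j$. We claim that, up to $o(1)$,

$$\begin{aligned}v\text{ odd}:&\qquad\omega^2K^2e^{-8\eta^2}\le G_v\le4K^2,\\ v\text{ even}:&\qquad\omega^2e^{-8K^2\eta^2}\le G_v\le Ce^{-\gamma K\eta}.\end{aligned} \tag{13}$$

Only the last inequality remains to be shown. Insert the first line into Eq. (12) for the odd children of $v$. The exponent has magnitude at least $\gamma K^2\min(\eta^2,\eta)\ge\gamma(K\eta-1)$, up to $o(1)$, as required.

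*Step 3: averaging over children.* Let $J=[s_1,s_2]$, and let $v$ range over the qubits of one parity. We claim that

$$\sum_v\sum_{j:\pi(j)=v}\|\xi_j(s_2)-\xi_j(s_1)\|_2^2=\sum_v\iint_{J^2}G_v\,\Big(4\|\xi_v(s)\|_2^2-2\|\xi_v(s)-\xi_v(s')\|_2^2\Big)+o(1). \tag{14}$$

By Eq. (9), the left side equals

$$\frac4D\sum_v\iint_{J^2}\Big\langle\xi_v(s),\sum_{j:\pi(j)=v}w_j(s)w_j(s')\,Y_j(s)Y_j(s')\,\xi_v(s')\Big\rangle+o(1).$$

Fix $s,s'$ and conjugate everything by $U(s')$. Then $\xi_v(s')$ becomes $\chi_v=\frac12[Z_v,O_{s'}]$. The product $Y_j(s)Y_j(s')$ becomes $\hat Y_j(s,s')Y_j$, up to $o(1)$ in operator norm. This is because a single term, of norm at most $2/\sqrt D$, couples the subtree of $j$ to the rest.

It remains to replace $\hat Y_jY_j$ by its trace. The operators

$$F_j=w_j(s)w_j(s')\big(\hat Y_jY_j-g_j\big)$$

are traceless, have norm at most $8$, and act on disjoint subtrees. Let $\Pi_j$ project onto strings that are nontrivial on the subtree of $j$. Then $F_j(1-\Pi_j)\chi_v$ lies in the range of $\Pi_j$. For $j\ne j'$, it follows that

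$$|\langle F_j(1-\Pi_j)\chi_v,\,F_{j'}(1-\Pi_{j'})\chi_v\rangle|\le64\,\|\Pi_j\chi_v\|_2\|\Pi_{j'}\chi_v\|_2.$$

Split $F_j\chi_v=F_j\Pi_j\chi_v+F_j(1-\Pi_j)\chi_v$ and apply Cauchy–Schwarz over the at most $K^2D$ children. This gives

$$\Big\|\frac1D\sum_jF_j\chi_v\Big\|_2^2\le\frac{256K^2}D\Big(\|\chi_v\|_2^2+\sum_j\|\Pi_j\chi_v\|_2^2\Big). \tag{15}$$

Now $\|\Pi_j\chi_v\|_2^2=\langle O_{s'},\mathcal S_v\Pi_jO_{s'}\rangle$, and

$$\sum_j\mathcal S_{\pi(j)}\Pi_j\le\mathcal W.$$

To see this, fix a string. For each contributing $j$, select a nontrivial qubit of least depth in its subtree. The nearest nontrivial strict ancestor of that qubit is $\pi(j)$, so different $j$ select different qubits.

The sum of Eq. (15) over $v$ is thus $o(1)$. The left side of Eq. (14) is therefore $4\sum_v\iint G_v\langle\xi_v(s),\xi_v(s')\rangle+o(1)$. The symmetry of $G_v$ gives the stated form.

*Step 4: closing the estimates.* Let $1\le\tau\le\tau_0$ and $E(\tau)=S(\tau)+S(-\tau)$.

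First apply Eq. (14) to even $v$, with $J=[-\tau,\tau]$. The left side is at most $2E(\tau)$. By Eq. (13), the first term on the right is at least $(\gamma/K)\int_JS_{\rm e}$, up to $o(1)$. By Eqs. (11) and (13), the subtracted term is at most

$$CK^2\int_0^\infty\eta^2e^{-\gamma K\eta}\,d\eta\int_JS_{\rm o}+o(1)\le\frac CK\int_JS_{\rm o}+o(1).$$

Hence

$$\int_{-\tau}^\tau S_{\rm e}\le C\int_{-\tau}^\tau S_{\rm o}+CK\,E(\tau)+o(1). \tag{16}$$

Next apply Eq. (14) to odd $v$, with $J=[a,a+\ell]$ and $\ell=K^{-1/2}$. The same bounds give

$$\gamma K^2\ell\int_JS_{\rm o}\le2S_{\rm e}(a)+2S_{\rm e}(a+\ell)+CK^2\ell^3\int_JS_{\rm e}+o(1).$$

Integrate over $a\in[-\tau-\ell,\tau]$ and divide by $\gamma K^2\ell^2=\gamma K$. Equation (10) bounds the contributions from outside $[-\tau,\tau]$ by $C_KE(\tau)$. We obtain

$$\int_{-\tau}^\tau S_{\rm o}\le\frac CK\int_{-\tau}^\tau S_{\rm e}+C_KE(\tau)+o(1). \tag{17}$$

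Fix an integer $K\ge2C^2$, where $C$ is a common constant for Eqs. (16) and (17). The two inequalities then give

$$\mathcal I(\tau):=\int_{-\tau}^\tau S\le C_KE(\tau)+o(1).$$

Equation (10) implies $\mathcal I(1)\ge\gamma_K$, so the error can be absorbed when $D$ is large. Since $\mathcal I'=E$, we have $\mathcal I\le2C_K\mathcal I'$ on $[1,\tau_0]$. Therefore

$$E(\tau_0)\ge\frac{\gamma_K}{2C_K}\,e^{(\tau_0-1)/(2C_K)}.$$

Neither $\gamma_K$ nor $C_K$ depends on $\tau_0$ or $D$. Choose $\tau_0$ to make the right side at least $3$, then choose $D$ large, and set $t_0=\tau_0/\sqrt D$. ∎

### C.5 An escape observable for Family I

**Lemma 15.** *With $K,D$ as in Lemma 14, every admissible Hamiltonian of Family I has an escape observable whose constant depends only on $\lambda$.*

*Proof*—We return to the original time, and constants may now depend on $K$ and $D$.

Let $\mathcal L_j^m$ contain the terms of $\mathcal L$ supported within distance $m$ of $j$. Let $\Phi_j^m(s,t)$ be its propagator from $t$ to $s$. Define

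$$\mathcal S_j^m(s,t)=\Phi_j^m(s,t)^\dagger\,\mathcal S_j\,\Phi_j^m(s,t),\qquad\mathcal E(t)=4\sum_j\int_{t-t_0}^{t+t_0}\operatorname{sgn}(s-t)\,\mathcal S_j^m(s,t)\,ds.$$

Each term is Hermitian, is centered on a ball of radius $m$, and preserves $\mathfrak A$. For fixed $m$, conditions 1 and 2 of Definition 11 hold uniformly in the waveform.

Since $\partial_t\mathcal S_j^m=-[\mathcal S_j^m,\mathcal L_j^m(t)]$, we have

$$\begin{aligned}\tfrac14\mathcal C={}&\sum_j\Big(\mathcal S_j^m(t+t_0,t)+\mathcal S_j^m(t-t_0,t)-2\mathcal S_j\Big)\\&+\sum_j\int_{t-t_0}^{t+t_0}\operatorname{sgn}(s-t)\,\big[\mathcal S_j^m(s,t),\,\mathcal L(t)-\mathcal L_j^m(t)\big]\,ds.\end{aligned}$$

The superoperator $i\mathcal L$ is itself a local Hamiltonian on four-dimensional sites. For $|s-t|\le t_0$, Theorem 6 and Duhamel's formula give

$$\|[\mathcal S_j^m,\mathcal L-\mathcal L_j^m]\|+\|\mathcal S_j^{m+1}-\mathcal S_j^m\|\le C^m/m!.$$

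Both operators are centered on the ball of radius $m+1$, and each qubit lies in at most $C^m$ such balls. By Eq. (3), dropping the second line and replacing $m$ by $\infty$ in the first changes the quadratic form by at most $\varepsilon_m\mathcal W$, where

$$\varepsilon_m=\sum_{n\ge m}C^n/n!\longrightarrow0.$$

Lemma 14, with the time origin moved to $t$, now gives

$$\tfrac14\mathcal C\ge\mathcal S-\varepsilon_m\mathcal W\ge(\tfrac12-\varepsilon_m)\mathcal W\quad\text{on }\mathfrak A.$$

Choose $m$ with $\varepsilon_m\le1/4$. ∎

### C.6 An escape observable for Family II

When the couplings are static, the rate of change of the Pauli weight serves as the escape observable.

**Lemma 16.** *Let $q=\lceil33/\omega^2\rceil$, and let $D$ be sufficiently large in terms of $\omega$ and $\Lambda$. Every admissible Hamiltonian of Family II then has an escape observable whose constant depends only on $\lambda$ and $\Lambda$.*

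*Proof*—Put $k=q+1$ and define

$$\mathcal L_e=-i[P_e,\cdot],\qquad\mathcal E_e=[\mathcal W,\mathcal L_e],\qquad\mathcal E=\sum_ew_e\mathcal E_e.$$

Conditions 1 and 2 of Definition 11 are immediate, and $\mathcal C=[\mathcal E,\mathcal L]$. On a string $R$,

$$\mathcal E_eR=\delta_e(R)\,\mathcal L_eR,\qquad\delta_e(R)=|P_eR|-|R|.$$

Thus $\|\mathcal L_e\|=2$ and $\|\mathcal E_e\|\le2k$. Call $e$ *active* if $P_e$ anticommutes with $R$. If $e$ is active and $R$ is trivial on $b(e)$, then $\delta_e(R)=q$.

In this proof, $\Pi_e$ projects onto strings that are nontrivial on $b(e)$. The blocks are disjoint, so $\sum_e\Pi_e\le\mathcal W$. We bound the parts of $\mathcal C$ in turn.

*Equal terms.* We have $[\mathcal E_e,\mathcal L_e]R=8\delta_e(R)R$ if $e$ is active, and zero otherwise. Each nontrivial qubit of $R$ anticommutes with $\sigma_e$ for at least $D$ of its child terms. At most $|R|$ terms have a nontrivial block. Hence

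$$\sum_ew_e^2[\mathcal E_e,\mathcal L_e]\ge8\big(\omega^2q(D-1)-4k\big)\mathcal W. \tag{18}$$

*Overlapping pairs.* An unordered pair $\{e,f\}$ contributes $w_ew_f\mathcal K_{ef}$, where $\mathcal K_{ef}=[\mathcal E_e,\mathcal L_f]+[\mathcal E_f,\mathcal L_e]$ is Hermitian. Explicitly,

$$\mathcal K_{ef}R=\big(\delta_e(P_fR)-\delta_f(R)\big)\mathcal L_e\mathcal L_fR+\big(\delta_f(P_eR)-\delta_e(R)\big)\mathcal L_f\mathcal L_eR.$$

This is a multiple of $P_eP_fR$. It vanishes if $R$ is trivial on both blocks, since both steps of any nonzero product then increase the weight by $q$.

Suppose first that $e$ and $f$ have the same parent. Let $\nu_e$ be the weight of $R$ on $b(e)$. On both $R$ and $P_fR$ we have $|\delta_e-q|\le2\nu_e+1$. Together with the vanishing just noted, this gives

$$\|\mathcal K_{ef}R\|_2\le32(\nu_e+\nu_f).$$

The total contribution of these pairs is a Hermitian matrix whose column $R$ has absolute sum at most $4\cdot32\cdot2D|R|$. By diagonal dominance, it is at least $-256D\,\mathcal W$.

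Otherwise, label the pair so that $\pi(f)\in b(e)$. Let $\Pi_{ef}$ project onto strings that are nontrivial on $b(e)\cup b(f)$. Then

$$\mathcal K_{ef}=\Pi_{ef}\mathcal K_{ef}\Pi_{ef},\qquad(1-\Pi_f)\mathcal K_{ef}(1-\Pi_f)=0,\qquad\|\mathcal K_{ef}\|\le16k.$$

It follows that $|\langle O,\mathcal K_{ef}O\rangle|\le32k\,\|\Pi_fO\|_2\|\Pi_{ef}O\|_2$. Each $f$ belongs to at most one such pair as the lower term, and each $e$ to $2Dq$ pairs as the upper term. Summing over pairs, $\sum\Pi_f\le\mathcal W$ and $\sum\Pi_{ef}\le(2Dq+1)\mathcal W$. By Cauchy–Schwarz, these pairs contribute at least $-128k\sqrt{2Dq+1}\,\mathcal W$.

*Fields.* The fields contribute $\sum_ew_e\mathcal M_e$, where $\mathcal M_e$ is the commutator of $\mathcal E_e$ with $-i\sum_{j\in e}[h_j,\cdot]$. It is centered on $e$ and has norm at most $8k^2\Lambda$.

Single-qubit fields preserve the support of a string, so $(1-\Pi_e)\mathcal M_e(1-\Pi_e)=0$. Each qubit lies in at most $2D+1$ terms. The preceding Cauchy–Schwarz argument bounds this contribution below by $-32k^2\Lambda\sqrt{2D+1}\,\mathcal W$.

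Adding these bounds to Eq. (18),

$$\mathcal C\ge\Big((8\omega^2q-256)D-\mathcal O_{q,\Lambda}(\sqrt D)\Big)\mathcal W.$$

Our choice of $q$ gives $8\omega^2q-256\ge8$. Thus $\mathcal C\ge\mathcal W$ for large $D$. ∎
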